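\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}

\newcommand\CC{\mathbb C}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand\cO{\mathcal O}
\newcommand\dd{\mathrm d}
\let\eps\varepsilon
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\diag{diag}

\title{The limiting spectra of tree-like regular directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For each $d\ge2$, we determine all weak limits of the empirical spectral distributions of $d$-regular digraphs with few short cycles (orientations being disregarded). A probability measure is such a limit if and only if it is compactly supported, its logarithmic potential is at most that of the oriented Kesten--McKay law, and it obeys the integrality conditions satisfied by limits of root distributions of monic integer polynomials. Every such measure is attained by connected digraphs whose girth tends to infinity. In particular, the circular law of radius~$\sqrt d$ is a limit exactly when $d\ge3$, and a number can be an eigenvalue of linear algebraic multiplicity exactly when it is an algebraic integer all of whose conjugates have modulus less than~$\sqrt d$.
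\end{abstract}

\maketitle

\section{Introduction}
The eigenvalue distribution of a large undirected graph of bounded degree is decided by its local geometry. The basic example is McKay's theorem~\cite{McKay}: along any sequence of $d$-regular graphs with few short cycles, the empirical spectral distributions (ESDs) converge to the spectral measure of the $d$-regular tree. No randomness is involved. The purpose of this paper is to find the statement that takes the place of McKay's theorem for directed graphs.

Fix $d\ge2$. A digraph is \emph{$d$-regular} if all its in- and out-degrees equal~$d$. Cycles, girth, distances and connectedness always refer to the underlying undirected multigraph. We write~$|G|$ for the number of vertices of~$G$, and we call a sequence~$(G_n)$ of finite $d$-regular digraphs \emph{tree-like} if, for every $j\ge1$, the number of cycles of length~$j$ in~$G_n$ is $o(|G_n|)$. For a non-constant polynomial~$f$, let~$\mu_f$ be the uniform probability measure on its roots, counted with multiplicity. The ESD of~$G$ is $\mu_G:=\mu_{\chi_G}$, where~$\chi_G$ is the characteristic polynomial of the adjacency matrix.

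Dadoun and Santos~\cite[Theorem~2]{DS} proved that the star moments of every tree-like sequence converge to those of the adjacency operator~$A_d$ of the $d$-regular directed tree. This operator is the sum of the generators of the free group~$F_d$ in its regular representation. By the work of Haagerup and Larsen~\cite{HL}, its Brown measure is the \emph{oriented Kesten--McKay law}
\[
  \nu(\dd z):=\frac{d^2(d-1)}{\pi\,(d^2-|z|^2)^2}\,\mathbf 1_{\{|z|\le\sqrt d\}}\,\dd^2z.
\]
That is, if~$\tau$ denotes the trace of the group von Neumann algebra and
\[
  U_\mu(z):=\int\log|z-\zeta|\,\mu(\dd\zeta)
\]
the logarithmic potential of a measure~$\mu$, then $U_\nu(z)=\tau(\log|A_d-z|)$ for every $z\in\CC$. The conjecture~\cite{BC} that the ESD of a uniformly random $d$-regular digraph converges to~$\nu$ was recently proved by He and Huang~\cite{HH}.

For deterministic sequences one should not expect a single limit, because the Brown measure is not a continuous function of the star moments. Boschheidgen~\cite{Bos} showed that continuity fails even along congruence quotients of the Heisenberg group, where a positive proportion of the eigenvalues can collapse to~$0$. Kammeyer~\cite{Kam} deduced from this a counterexample to L\"uck's determinant approximation conjecture. The question is therefore which limits the directed tree allows. There are two classical constraints, one from the semicontinuity of determinants and one from the integrality of~$\chi_G$. Our main result is that there are no others.

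\begin{theorem}[Limit laws of tree-like $d$-regular digraphs]\label{thm:main}
For a probability measure~$\mu$ on~$\CC$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a tree-like sequence~$(G_n)$ of $d$-regular digraphs such that $\mu_{G_n}\to\mu$ weakly.
\item There are connected $d$-regular digraphs~$G_n$, with girth tending to infinity, such that $\mu_{G_n}\to\mu$ weakly and $\mu_{G_n}(\{z\})\to\mu(\{z\})$ for every $z\in\CC$.
\item The measure~$\mu$ is compactly supported and satisfies the following two conditions.
\begin{itemize}
\item[\textup{(P)}] $U_\mu\le U_\nu$ on~$\CC$.
\item[\textup{(A)}] $\mu$ is invariant under complex conjugation, its atoms are algebraic integers, Galois conjugates have equal masses, and its non-atomic part~$\mu_{\mathrm c}$ fulfills
\begin{equation}\label{eq:smyth}
  \int\log|Q|\,\dd\mu_{\mathrm c}\ge0\qquad\text{for every non-zero }Q\in\ZZ[z].
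\end{equation}
\end{itemize}
\end{enumerate}
\end{theorem}

The inequalities~\eqref{eq:smyth} go back to Smyth and Serre. Smith~\cite{Smith}, on the real line, and Orloski and Sardari~\cite{OS}, in the plane, proved that they characterize the limit distributions of Galois orbits of algebraic integers. We use the theorem of~\cite{OS} to pass from a measure to a polynomial. The main work lies in passing from a polynomial to a digraph, which is the content of the following finite statement.

\begin{theorem}[Prescribing almost all eigenvalues]\label{thm:realize}
For every integer $g\ge2$ and every $\eps>0$, there is $\eta>0$ with the following property. Let $f\in\ZZ[z]$ be monic and non-constant, with all its roots in the disc $|z|<d^{2/3}$, and suppose that
\begin{equation}\label{eq:hyp}
  U_{\mu_f}\le U_\nu+\eta\ \text{ on }\CC,
  \qquad
  U_{\mu_f}(z)\ge\log|z|-\eta\ \text{ for }|z|=d^{2/3}.
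\end{equation}
Then there is a connected $d$-regular digraph~$G$ of girth greater than~$g$ such that~$\chi_G$ is divisible by a power of~$f$ of degree at least $(1-\eps)|G|$.
\end{theorem}

We call the measures of Theorem~\ref{thm:main} \emph{limit laws}. Our last result shows how far they can be from~$\nu$, and identifies the part of McKay's theorem that survives.

\begin{theorem}[Multiplicities, circular laws and test functions]\label{thm:consequences}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\alpha\in\CC$. There is a tree-like sequence with $\liminf_n\mu_{G_n}(\{\alpha\})>0$ if and only if~$\alpha$ is an algebraic integer all of whose conjugates have modulus less than~$\sqrt d$.
\item The uniform distribution on the disc $|z|\le\rho$, where $\rho>0$, is a limit law if and only if $\sqrt{\mathrm e}\le\rho\le\sqrt d$.
\item Let $\varphi:\CC\to\RR$ be continuous. Then $\int\varphi\,\dd\mu_{G_n}\to\int\varphi\,\dd\nu$ for every tree-like sequence if and only if $\varphi(z)+\varphi(\bar z)$ is harmonic in the disc $|z|<\sqrt d$.
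\end{enumerate}
\end{theorem}
\noindent
By~(i), limit laws need not be rotation invariant, although~$A_d$ and $\mathrm e^{\mathrm it}A_d$ have the same star moments for every real~$t$.

Theorem~\ref{thm:realize} may be compared with the results of Boyle and Handelman~\cite{BH} and of Kim, Ormes and Roush~\cite{KOR}, which describe the non-zero spectra of primitive matrices when arbitrarily many zero eigenvalues may be added. Here the degree and the local structure are imposed, and almost every vertex has to supply a prescribed eigenvalue. What makes this possible is the freedom to take a high power of~$f$. Multiplication by a polynomial $Q(t_1,\ldots,t_s)$ modulo the powers $(t_i-x_i)^R$ has the single eigenvalue $Q(x_1,\ldots,x_s)$, and for large~$R$ it requires only about $\deg_{t_i}Q$ multiplications by~$x_i$ per dimension. We let long tree-like digraphs perform these multiplications, and we fit all other operations into a negligible number of vertices. The resulting digraphs are very large compared with their girth.

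This use of powers was suggested by the determinantal representations of powers of forms due to Herzog, Ulrich and Backelin~\cite{HUB}, and by Potechin's amortized branching programs~\cite{Pot}. We also use Toom's multiplication algorithm~\cite{Toom} and the standard translation of computations into determinants of digraphs, as in Valiant~\cite{Val}.

We prove Theorem~\ref{thm:realize} in Section~\ref{sec:construction}, and we derive Theorems~\ref{thm:main} and~\ref{thm:consequences} in Section~\ref{sec:potential}.

\section{Combinatorial construction}\label{sec:construction}
We let the adjacency matrix of a digraph act by $\delta_u\mapsto\sum_{u\to v}\delta_v$. The \emph{layered digraph} of a sequence $B_1,\ldots,B_p$ of $s\times s$ matrices with entries in $\{0,1\}$ has vertex set $\{0,\ldots,p\}\times[s]$, where $[s]:=\{1,\ldots,s\}$, and an arc $(i-1,u)\to(i,v)$ whenever $B_i(v,u)=1$.

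As~$F_d$ is residually finite, it has finite quotients $\Gamma=\langle\gamma_1,\ldots,\gamma_d\rangle$ whose Cayley digraph, with arcs $y\to y\gamma_a$, has arbitrarily large girth. We call this the girth of~$\Gamma$. If a digraph has a homomorphism to this Cayley digraph which is \emph{locally injective}, that is, injective on the arcs at each vertex, then its girth is at least that of~$\Gamma$. Indeed, a cycle is mapped to a closed non-backtracking walk.

Finally, for $\rho>0$ we set
\[
  \psi(\rho):=U_\nu(\rho)-\log\rho=\int\log^+\frac{|z|}\rho\,\nu(\dd z),
\]
where the equality follows from the rotation invariance of~$\nu$. Thus $0\le\psi(\rho)\le\log^+(\sqrt d/\rho)$.

\subsection{Completing a digraph to a regular one.}
Adding a few arcs may move all the eigenvalues of a digraph. We first show that missing arcs can nevertheless be supplied safely, by routing them through a digraph which annihilates most vectors. (For an undirected completion preserving the girth and a given eigenvector, see~\cite{GS}.)

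\begin{lemma}[Completion]\label{lem:completion}
For every $g\ge2$ and $\eps>0$, there is $\delta>0$ with the following property. Let~$H$ be a digraph of girth greater than~$g$, with in- and out-degrees at most~$d$, with at least $(d-\delta)|H|$ arcs, and with no $d$-regular component. Then there is a connected $d$-regular digraph~$G$ of girth greater than~$g$ such that~$\chi_G$ is divisible by a power of~$\chi_H$ of degree at least $(1-\eps)|G|$.
\end{lemma}
\begin{proof}
Take~$\Gamma$ of girth greater than~$g$. Replacing it by the subgroup of $\Gamma\times\ZZ/d\ZZ$ generated by the pairs $(\gamma_a,a)$, we may assume that it has a character~$\xi$ with $\xi(\gamma_a)=\mathrm e^{2\pi\mathrm ia/d}$. For an even $T\ge4$, define a $d$-regular digraph~$Z$ on $(\ZZ/Tg\ZZ)\times\Gamma^{\ZZ/T\ZZ}$ as follows. The $a$-th arc from $(i,y)$ goes to $(i+1,y')$, where~$y'$ is obtained by multiplying the coordinates $c:=\lfloor i/g\rfloor$ and $c+1$ of~$y$ on the right by~$\gamma_a$. We refer to~$i$ as the layer, and to the arcs from layer~$i$ to layer $i+1$ as a step. Among any~$g$ consecutive steps, some coordinate is multiplied at every step, and the projection to this coordinate is locally injective. Hence~$Z$ has girth greater than~$g$.

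Split $\CC^\Gamma$ into the line spanned by~$\xi$, the line of constants, and their orthogonal complement. The tensor products of these three spaces are preserved by the operator of every step. Since $\sum_a\xi(\gamma_a)=0$, a step with index~$c$ annihilates the products having~$\xi$ in position~$c$ and the constants in position $c+1$. Every value of~$c$ occurs among any $Tg-1$ consecutive steps. Using the even values, we see that the composition of these steps has rank at most~$\beta$ times the size of a layer, where
\[
  \beta:=\bigl(1-|\Gamma|^{-2}\bigr)^{T/2}.
\]
Left multiplications permute the components of~$Z$ transitively, so the same bound holds in each component. We replace~$Z$ by one of its components and call~$h$ the size of its layers.

A spanning tree of~$Z$ has fewer than $Tgh$ arcs, so some step has at least $(d-1)h\ge h$ arcs outside the tree. Renumber the layers so that this step goes from layer $Tg-1$ to layer~$0$. Among these arcs, greedily select $x_j\to y_j$, $j\in[m]$, at mutual distances greater than~$g$. We get $m\ge h/C$, where~$C$ depends only on~$d$ and~$g$. Deleting the selected arcs leaves a connected digraph~$Z'$, in which any two of the~$2m$ vertices $x_j,y_j$ are at distance at least~$g$.

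In each component of~$H$, the numbers of missing outgoing and incoming arcs are equal and positive. We may therefore choose at most $\delta|H|$ \emph{virtual arcs}, with loops and repetitions allowed, whose addition would make~$H$ connected and $d$-regular. Let~$G$ consist of~$m$ copies of~$H$, with vertices $(u,j)$, and of one copy of~$Z'$ for each virtual arc $u\to v$, attached by the arcs
\[
  (u,j)\to y_j,\qquad x_j\to(v,j),\qquad j\in[m].
\]
Then~$G$ is connected and $d$-regular, and $|G|\le(1+\delta TgC)\,m|H|$. A cycle using an attaching arc contains a path in a copy of~$Z'$ between two of the vertices $x_j,y_j$. Thus~$G$ has girth greater than~$g$.

Let~$E$ be the space of those $b\in\CC^m$ for which $\sum_jb_j\delta_{y_j}$ is annihilated by the $Tg-1$ steps starting from layer~$0$. Then $\dim E\ge m-\beta h\ge(1-\beta C)m$. Let~$W$ be the span, over all copies of~$Z'$, of these vectors and of their images under successive steps. Since these images vanish on the layer containing the~$x_j$, the space~$W$ is invariant under the adjacency matrix of~$G$. So is $(\CC^{V(H)}\otimes E)\oplus W$, and the action on the quotient by~$W$ is that of $\dim E$ copies of~$H$. Hence $\chi_H^{\dim E}$ divides~$\chi_G$. It remains to choose~$T$ large, and then~$\delta$ small.
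\end{proof}

\subsection{Tree-like layers with large eigenvalues.}
Almost all vertices of our digraphs will lie in the layers given by the next lemma. This is where the star moments of the tree enter the construction. We use two facts from Brown's theory (\cite{Brown}, see also~\cite[Section~2]{HS}). For an element~$X$ of a finite von Neumann algebra with Brown measure~$\mu_X$, the Brown measure of~$X^m$ is the image of~$\mu_X$ under $z\mapsto z^m$, and $\int\log^+|z|\,\mu_X(\dd z)\le\tau(\log^+|X|)$. Consequently,
\begin{equation}\label{eq:weyl}
  \tau\bigl(\log^+(|A_d^m|/t)\bigr)\ge m\,\psi(t^{1/m}),\qquad m\ge1,\ t>0.
\end{equation}

\begin{lemma}[Unimodular layers]\label{lem:layers}
Let $g\ge2$ and $0<\theta<1$. There are integers $p,s\ge1$ and matrices $B_1,\ldots,B_p\in\mathrm{GL}_s(\ZZ)$, with entries in $\{0,1\}$ and with row and column sums at most~$d$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
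\item for every~$L$, the layered digraph of the sequence $B_1,\ldots,B_p$ repeated~$L$ times has girth greater than~$g$ and at least $(1-\theta)\,dspL$ arcs;
\item the eigenvalues $\lambda_1,\ldots,\lambda_s$ of $B:=B_p\cdots B_1$ satisfy
\begin{equation}\label{eq:layers}
  \frac1{sp}\sum_{i=1}^s\log^+\frac{|\lambda_i|}{\rho^p}\ge(1-\theta)\,\psi(\rho)-\frac\theta{20}
  \qquad\text{for every }\rho>0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
If $|\det B|=1$, the left-hand side of~\eqref{eq:layers} is at least $\log^+(1/\rho)$. So~\eqref{eq:layers} is automatic outside a compact subinterval of $(0,\infty)$ which depends only on~$d$ and~$\theta$. Both sides are $1$-Lipschitz functions of $\log\rho$. It thus suffices to make the left-hand side larger than $\psi(\rho)-\theta/40$ at finitely many points $\rho_1<\cdots<\rho_b$, depending only on~$d$ and~$\theta$. Choose~$m$ so large that, with $p:=m+g+1$, we have $m/p>1-\theta$ and
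\begin{equation}\label{eq:choice-m}
  \frac mp\,\psi\bigl(\rho_a^{p/m}\bigr)-\frac{b\log2}p>\psi(\rho_a)-\frac\theta{40},\qquad a\in[b].
\end{equation}

\emph{Step 1: singular values.}
For a large integer $J>g$, let $P_1,\ldots,P_d$ be the permutation matrices of the generators in the regular representation of a group~$\Gamma$ of girth greater than~$J$. Let~$S$ be the nilpotent Jordan block of size~$J$, and put
\[
  Y:=P_1\otimes I+(P_2+\cdots+P_d)\otimes S.
\]
This matrix has size $N:=J|\Gamma|$. It is block triangular with permutation matrices on the diagonal, so $|\det Y|=1$. Its entries are in $\{0,1\}$, its row and column sums are at most~$d$, and at least $(1-1/J)\,dN$ of its entries equal~$1$.

As $J\to\infty$, the star moments of~$Y$ converge to those of~$A_d$. Indeed, a fixed word in the~$P_a$ and their inverses eventually has normalized trace~$1$ or~$0$, according as it is trivial in~$F_d$ or not. In the first case, the accompanying word contains~$S$ and~$S^*$ equally often, so its normalized trace tends to~$1$. Therefore the distribution of the singular values $\sigma_1\ge\cdots\ge\sigma_N>0$ of $X:=Y^m$ converges to the spectral distribution of~$|A_d^m|$. By~\eqref{eq:weyl} and~\eqref{eq:choice-m}, we can fix~$J$ so that $(1-1/J)\,m/p\ge1-\theta$ and
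\begin{equation}\label{eq:singular}
  \sum_{i=1}^N\log^+\frac{\sigma_i}{\rho_a^p}-bN\log2>Np\Bigl(\psi(\rho_a)-\frac\theta{40}\Bigr),\qquad a\in[b].
\end{equation}

\emph{Step 2: principal minors.}
Let $j_0:=N$, and let~$j_a$ be the number of singular values larger than~$\rho_a^p$. We claim that there are nested square submatrices $X=X_0\supseteq X_1\supseteq\cdots\supseteq X_b$, of sizes~$j_a$, such that
\[
  |\det X_a|\ge2^{-aN}\sigma_1\cdots\sigma_{j_a}.
\]
Suppose that~$X_{a-1}$ has been found. Its $i$-th singular value is at most~$\sigma_i$, so the product of its~$j_a$ largest singular values is at least $2^{-(a-1)N}\sigma_1\cdots\sigma_{j_a}$. This product is the operator norm of the matrix of $j_a\times j_a$ minors of~$X_{a-1}$, whose size is at most~$2^N$. The largest of these minors gives~$X_a$. Since the submatrices are nested, there is a permutation~$\pi$, with matrix~$\Pi$, such that each $\det X_a$ is, up to sign, a principal minor of~$\Pi X$.

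\emph{Step 3: eigenvalues.}
Let $Z:=\diag(z_1,\ldots,z_N)$, where the~$z_i$ are independent and uniform on the unit circle. Jensen's formula and the rotation invariance of~$Z$ give
\[
  \EE\sum_{i=1}^N\log^+\frac{|\lambda_i(Z\Pi X)|}{\rho_a^p}
  =\EE\log\bigl|\det(I-\rho_a^{-p}Z\Pi X)\bigr|.
\]
This determinant has degree at most~$1$ in each~$z_i$, and one of its coefficients is $\pm\rho_a^{-pj_a}\det X_a$. Applying the identity $\EE\log|\alpha+\beta z_i|=\log\max(|\alpha|,|\beta|)$ to one variable at a time, we see that the expectation is at least the logarithm of the modulus of any coefficient. It is therefore at least the left-hand side of~\eqref{eq:singular}. The sum over the eigenvalues is a continuous function of~$Z$. Hence, for large~$q$, its average over the matrices~$Z$ whose diagonal entries are $q$-th roots of unity still exceeds the right-hand side of~\eqref{eq:singular}.

We now work on the set $[N]\times(\ZZ/q\ZZ)^N$, of size $s:=Nq^N$. Let $B_1,\ldots,B_m$ be $Y\otimes I$. Let~$B_{m+1}$ be the matrix of the permutation $(v,y)\mapsto(\pi(v),y+e_{\pi(v)})$, where $e_1,\ldots,e_N$ is the standard basis, and let $B_{m+2},\ldots,B_p$ be the identity. The Fourier transform in~$y$ turns~$B$ into the direct sum of the~$q^N$ matrices~$Z\Pi X$ above. This proves~(ii).

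The number of arcs in~(i) follows from the choice of~$J$. A cycle meeting one of the $g+1$ consecutive permutation steps must traverse all of them. Any other cycle lies in a layered digraph of copies of $Y\otimes I$, which projects to the Cayley digraph of~$\Gamma$ in a locally injective way. This proves~(i).
\end{proof}

\subsection{Expanding the target polynomial.}
From now on we use the variable $w=1/z$, which counts arcs along paths. The auxiliary parts of our digraph will contribute a factor~$w^D$ to every closed path, and the next lemma makes room for it.

\begin{lemma}\label{lem:target}
Let $0<\theta<1$. Let~$f$ satisfy the hypotheses of Theorem~\ref{thm:realize} with $\eta:=\theta/200$, and suppose that $N:=\deg f$ is large enough in terms of~$\theta$. Put $F(w):=w^Nf(1/w)$. For every integer $0\le D\le\theta N/7$, there are $P,F_1\in\ZZ[w]$ such that $1-w^DP=FF_1$, $\deg F_1<\theta N$, and
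\begin{equation}\label{eq:target}
  \log|P(w)|\le N\psi(\rho)+\theta N\log^+\frac d\rho-\frac{\theta N}{10}
  \qquad\text{whenever }\rho>0\text{ and }|w|=\frac1\rho.
\end{equation}
\end{lemma}
\begin{proof}
Write $\rho:=1/|w|$ throughout. By~\eqref{eq:hyp}, we have $\log|F(w)|\le N\psi(\rho)+\eta N$. Moreover $F(0)=1$, the polynomial~$F$ has no zero in the disc $|w|\le d^{-2/3}$, and $|F|\ge\mathrm e^{-\eta N}$ on the boundary of this disc. So the $j$-th Taylor coefficient of~$1/F$ is an integer of modulus at most $\mathrm e^{\eta N}d^{2j/3}$.

Let $D':=\lfloor\theta N\rfloor$, so that $D\le D'/6$ for large~$N$. Let~$F_1$ be the sum of the terms of degree less than~$D'$ in the Taylor series of~$1/F$. Then $P_1:=(1-FF_1)/w^{D'}$ belongs to~$\ZZ[w]$, and for $|w|\ge d^{-2/3}$,
\[
  |P_1(w)|\le2D'\,\mathrm e^{2\eta N+N\psi(\rho)}\,d^{2D'/3}.
\]
As $\psi(d^{2/3})=0$, the maximum principle extends this bound to all $w\ne0$. For $P:=w^{D'-D}P_1$ we obtain
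\[
  \log|P(w)|\le N\psi(\rho)+(D'-D)\log\frac d\rho-\Bigl(\frac{D'}3-D\Bigr)\log d+2\eta N+\log(2D').
\]
This implies~\eqref{eq:target} for large~$N$, because $\frac16\log2-\frac1{100}>\frac1{10}$.
\end{proof}

For the next two lemmas, fix~$\theta$ and the data of Lemma~\ref{lem:layers}. The~$\lambda_i$ are algebraic units of modulus at most~$d^p$. Let $\cO\subset\CC$ be the ring of integers of a number field, large enough that it contains a primitive fifth root of unity and that, for each ordering of the~$\lambda_i$, the matrix~$B$ is conjugate under $\mathrm{GL}_s(\cO)$ to an upper triangular matrix with that diagonal. Such a ring exists because the ring of all algebraic integers is a B\'ezout domain: an eigenvector can be scaled to be the first column of an invertible matrix over that ring, and one proceeds by induction. We fix a $\ZZ$-basis of~$\cO$, of cardinality~$\Delta$. Given positive integers $r_0$, $r$ and~$L$, put
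\[
  \lambda_0:=d^p,\qquad r_1=\cdots=r_s:=r,\qquad n:=rspL,\qquad x_i:=(\lambda_iw^p)^L\quad(0\le i\le s).
\]

\begin{lemma}[Expansion with small digits]\label{lem:expansion}
There is a positive integer~$C$, independent of~$r_0$ and~$r$, such that the following holds with $k:=CL$ for all~$L$ large enough in terms of the preceding data. Let $P\in\ZZ[w]$ have degree less than~$n$ and satisfy
\begin{equation}\label{eq:dominated}
  |P(w)|\le\prod_{i=0}^s\max(1,|x_i|)^{r_i}\qquad\text{for every }w\in\CC\setminus\{0\}.
\end{equation}
Then $P=Q(x_0,\ldots,x_s,w,2)$ for some $Q\in\cO[t_0,\ldots,t_s,t',t'']$ of degree at most~$r_i$ in~$t_i$ and less than~$k$ in each of $t',t''$, whose coefficients have all their coordinates in $\{0,\pm1\}$.
\end{lemma}
\begin{proof}
Consider the coefficient~$P_j$ of~$w^j$, and write $j=upL+j'$ with $0\le u<rs$ and $0\le j'<pL$. The integer vectors $(m_0,\ldots,m_s)$ with $0\le m_i\le r_i$ and $\sum_im_i=u$ are connected under the moves that transfer one unit from a coordinate to another. List them so that the first has $m_0=0$ and each later one is one move away from an earlier one. Let $y_1,\ldots,y_J$ be the corresponding numbers $\prod_i\lambda_i^{Lm_i}$. Then~$y_1$ is a unit, and~$J$ is bounded independently of~$L$. For an embedding $\sigma:\cO\to\CC$, set $Y_l(\sigma):=\max_{l'\le l}|\sigma(y_{l'})|$. Since~$\sigma$ permutes $\lambda_1,\ldots,\lambda_s$ with their multiplicities, the number $Y:=Y_J(\sigma)$ does not depend on~$\sigma$, and
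\[
  |\sigma(y_l)|\le\Lambda^L\,Y_{l-1}(\sigma)\quad\text{for }l>1,
  \qquad\text{where }\Lambda:=\max_{0\le i,i'\le s}|\lambda_i/\lambda_{i'}|.
\]

In the list where~$|\lambda_i|^L$ appears~$r_i$ times, the product of the~$u$ largest terms is~$Y$. Choose $\rho\le d$ so that~$\rho^{pL}$ is the next term. On the circle $|w|=1/\rho$, the right-hand side of~\eqref{eq:dominated} equals $Y\rho^{-upL}$. Cauchy's inequality thus gives $|P_j|\le\rho^{j'}Y\le d^{pL}Y$.

Let~$c$ be the covering radius of~$\cO$ in its Minkowski space, for the supremum norm. Suppose that $l>1$ and that $\alpha\in\cO$ satisfies $|\sigma(\alpha)|\le h\,Y_l(\sigma)$ for all~$\sigma$. Consider the point of the Minkowski space whose $\sigma$-coordinate is $\sigma(\alpha)/\sigma(y_l)$ if $|\sigma(y_l)|>Y_{l-1}(\sigma)$, and~$0$ otherwise. Choose $\beta_l\in\cO$ within distance~$c$ of it. In both cases,
\[
  |\sigma(\beta_l)|\le h+c,\qquad
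  |\sigma(\alpha-\beta_ly_l)|\le(h+c\Lambda^L)\,Y_{l-1}(\sigma).
\]
Start from $\alpha=P_j$ and $h=d^{pL}$, apply this for $l=J,\ldots,2$, and divide the last remainder by the unit~$y_1$. We obtain
\[
  P_j=\sum_{l=1}^J\beta_ly_l,\qquad\beta_l\in\cO,\qquad
  |\sigma(\beta_l)|\le d^{pL}+Jc\Lambda^L\le(2d^p\Lambda)^L,
\]
the last inequality holding for large~$L$. Hence the coordinates of the~$\beta_l$ are smaller than~$2^{CL}$ in modulus, for some $C\ge p$ independent of~$r_0$ and~$r$. Write these coordinates in base~$2$, and note that $y_lw^j=w^{j'}\prod_ix_i^{m_i}$. Summing over~$j$ yields~$Q$, since different pairs $(j,l)$ give different monomials.
\end{proof}

\subsection{Amortized evaluation of a polynomial.}
We call a rectangular matrix \emph{elementary} if its entries lie in $\{0,\pm1,\pm w\}$, with at most two non-zero entries in each row and in each column. The \emph{width} of a matrix is the larger of its two dimensions. We shall use the following observation.
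\begin{itemize}
\item[$(*)$] An integer matrix whose width and number of non-zero entries are at most~$W$, and whose entries are at most~$2^b$ in modulus, is a product of $O(1+b+\log W)$ elementary matrices of width~$O(W)$.
\end{itemize}
To see this, duplicate the input coordinates along binary trees until there is one copy for each non-zero entry. Multiply each copy by its entry through doublings and additions, and sum the results along binary trees.

Choose an integer~$R$ with $(1+r_0/R)(1+r/R)^s\le1+\theta$, and put
\[
  K_0:=R^{s+1}k^2,\qquad K:=\Delta sK_0.
\]
The point of the next lemma is that the count in~(iii) is sharp up to the factor $1+\theta$.

\begin{lemma}[Factorization]\label{lem:factorization}
If~$L$ is large enough, then for every~$P$ as in Lemma~\ref{lem:expansion} there is a $K\times K$ matrix~$M$ over~$\ZZ[w]$ such that $M-PI$ is nilpotent and~$M$ is a product of exactly~$13k$ factors with the following properties.
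\begin{enumerate}[label=\textup{(\roman*)}]
\item Each factor is either elementary, or the direct sum of an identity matrix, of $s\times s$ blocks $(w^pB)^L$ and of $1\times1$ blocks $(dw)^{pL}$.
\item The widths of the factors sum to at most $300\,kK$.
\item In total, there are between~$rK$ and $(1+\theta)rK$ blocks $(w^pB)^L$, and at most $2r_0K$ blocks $(dw)^{pL}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Implicit constants in this proof may depend on everything except~$L$ and~$P$. Note that~$kK$ is a constant multiple of~$L^3$. Let~$Q$ be given by Lemma~\ref{lem:expansion}, and let~$M_0$ be the matrix of multiplication by~$Q$ on
\[
  \cO[w][t_0,\ldots,t_s,t',t'']\Big/\Bigl((t_0-x_0)^R,\ldots,(t_s-x_s)^R,(t'-w)^k,(t''-2)^k\Bigr),
\]
in the monomial basis of this free $\cO[w]$-module of rank~$K_0$. As $Q-P$ is nilpotent in the quotient, so is $M_0-PI$. In Steps 1 to~3 we factor~$M_0$ as a multiplication followed by one reduction for each variable. When speaking of elementary matrices, we regard matrices over~$\cO[w]$ as matrices over~$\ZZ[w]$, which multiplies dimensions by~$\Delta$.

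\emph{Step 1: multiplication by~$Q$.}
The product has degree less than $R+r_i$ in~$t_i$ and less than~$2k$ in $t',t''$, so it has $W\le8K_0$ coefficients. By Kronecker substitution, it can be read off from a product of two univariate polynomials of degree less than~$3^h$, where $W\le3^h<3W$. Writing the exponents in base~$3$, we regard these as polynomials in~$h$ variables, of degree at most~$2$ in each. We multiply them by Toom's method: evaluate on the grid~$\Omega^h$, multiply pointwise, interpolate, and substitute back. Here
\[
  \Omega:=\Bigl\{\frac{1-\zeta^j}{1-\zeta}:0\le j\le4\Bigr\},\qquad\zeta:=\mathrm e^{2\pi\mathrm i/5}.
\]
The differences of these five points are units, so interpolation in degree at most~$4$ is defined over~$\cO$.

Evaluating and interpolating one variable at a time, we get $O(h)$ matrices, each with $O(5^h)$ rows, columns and non-zero entries. Their entries have coordinates of size $\mathrm e^{O(h)}$. By~$(*)$, this step takes $O(\log^2L)$ elementary factors of width $O(5^h)=O(L^{2\log_35})$. Since $2\log_35<3$, their total width is $o(L^3)$.

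\emph{Step 2: reduction in~$t'$ and~$t''$.}
Let $x\in\{w,2\}$. To reduce a polynomial of degree less than~$2k$ modulo $(t-x)^k$, pass to the basis of powers of $t-x$, discard the top~$k$ coordinates, and return to the monomial basis. The first change of basis goes through the intermediate bases
\[
  1,\ t,\ \ldots,\ t^j,\ t^j(t-x),\ t^j(t-x)^2,\ \ldots
\]
for decreasing~$j$. Because $t^{j+1}(t-x)^i=t^j(t-x)^{i+1}+x\,t^j(t-x)^i$, each transition has the form $I+xS$, where~$S$ has zero diagonal, entries in $\{0,1\}$ and at most one~$1$ in each row and column. The change back is of the same kind, with~$-x$ in place of~$x$. There are at most~$3k$ matrices in all.

For $x=w$ these matrices are elementary. For $x=2$, each transition is a product of three elementary matrices of twice the width:
\[
  u\mapsto(u,\pm Su)\mapsto(u\pm Su,\pm Su)\mapsto u\pm2Su.
\]
The two reductions therefore take at most~$12k$ elementary factors, of width at most $16\Delta K_0$.

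\emph{Step 3: reduction in $t_0,\ldots,t_s$.}
From now on, the number~$K'$ of coordinates over~$\cO[w]$ stays between~$K_0$ and $(1+\theta)K_0$. By homogeneity, there are integers~$c_{jl}$ such that
\[
  t^{R+j}\equiv\sum_{l=j+1}^{R+j}c_{jl}\,x^l\,t^{R+j-l}\pmod{(t-x)^R}.
\]
To reduce in~$t_i$, call \emph{high} the coordinates of the monomials whose degree in~$t_i$ is $R+j$ with $0\le j<r_i$. For $l=1,\ldots,R+r_i$, perform the following two operations.
\begin{itemize}
\item Multiply every high coordinate by~$x_i$.
\item For each~$j$ with $j<l\le R+j$, add~$c_{jl}$ times each coordinate of degree $R+j$ to the corresponding coordinate of degree $R+j-l$.
\end{itemize}
Then discard the high coordinates. There are $r_iK'/(R+r_i)$ of them, so the number of scalar multiplications by~$x_i$ is exactly~$r_iK'$. The other operations are $O(1)$ integer matrices with $O(L^2)$ bounded non-zero entries. By~$(*)$, they take $O(\log L)$ elementary factors, of total width $o(L^3)$.

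\emph{Step 4: grouping the multiplications.}
The reductions of Step~3 may be done in any order. Take~$s$ copies of the factorization, and in the $b$-th copy use the order $t_0,t_{b+1},\ldots,t_{b+s}$, where positive indices are read modulo~$s$ in~$[s]$. Since $r_1=\cdots=r_s$, the factors have the same dimensions in all copies. Form their direct sum, factor by factor.

For $a\in[s]$, consider the reduction in which copy~$b$ treats~$t_{b+a}$. Its scalar multiplications come in groups of~$s$, one from each copy, and each group acts by the matrix $\diag(x_{1+a},\ldots,x_{s+a})$. Choose $V_a\in\mathrm{GL}_s(\cO)$ such that $V_a^{-1}BV_a$ is upper triangular with diagonal $(\lambda_{1+a},\ldots,\lambda_{s+a})$, and replace the matrix of each group by
\[
  V_a^{-1}\,(w^pB)^L\,V_a.
\]
Every factor is now block upper triangular with respect to the~$s$ copies, and its diagonal blocks have not changed. Hence the product~$M$ is block upper triangular with all diagonal blocks equal to~$M_0$. It follows that $M-PI$ is nilpotent. As $P\in\ZZ[w]$, this remains true when we regard~$M$ as a $K\times K$ matrix over~$\ZZ[w]$.

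Over~$\ZZ[w]$, each group contributes~$\Delta$ blocks $(w^pB)^L$. For each of the~$s$ values of~$a$, the number of groups is between~$rK_0$ and $(1+\theta)rK_0$. The multiplications by $x_0=(dw)^{pL}$ contribute at most $(1+\theta)r_0K$ blocks. This proves~(iii). The matrices~$V_a^{\pm1}$ and the reorderings of coordinates take $O(\log L)$ further elementary factors, of total width $o(L^3)$. We thus have at most $12k+O(\log^2L)$ factors, and we append identity matrices to reach~$13k$. The total width is at most $13k\cdot16K+o(L^3)$, which proves~(ii).
\end{proof}

\subsection{Assembling the digraph.}
It remains to turn the factors into digraphs. Negative entries will be produced by a cyclic covering.

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
We may assume $\eps<1$, and it suffices to obtain the proportion $(1-\eps)^3$ in place of $1-\eps$. Let~$\delta$ be given by Lemma~\ref{lem:completion}. Fix an integer $q\ge1/\eps$ and a group~$\Gamma$ of girth greater than~$g$. Choose $0<\theta<1/4$ so that
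\begin{equation}\label{eq:theta}
  \frac{1-2\theta}{1+6\theta|\Gamma|}\ge\max\Bigl(1-\eps,\,1-\frac\delta d\Bigr),
\end{equation}
and set $\eta:=\theta/200$. Take $p$, $s$ and~$B$ from Lemma~\ref{lem:layers}, and~$C$ from Lemma~\ref{lem:expansion}.

\emph{Step 1: networks.}
By a network we mean a digraph without directed cycles, with arcs labelled by $\ZZ/q\ZZ$, in which some sources are designated as inputs and some sinks as outputs. For a $q$-th root of unity $\omega\ne1$, give the weight $\omega^jw$ to an arc labelled~$j$. The \emph{transfer matrix} records, for each output and each input, the total weight of the directed paths joining them. Unspecified labels are~$0$.

For a large constant~$\ell$, we represent each factor~$X$ of the kind in Lemma~\ref{lem:factorization}(i) by a network whose transfer matrix is~$w^\ell X$ for every $\omega\ne1$. It has one input for each column and one output for each row, joined by the following pieces.
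\begin{itemize}
\item An entry~$1$ is a directed path of length~$\ell$.
\item An entry~$-1$ is a binary tree directed away from its root, followed by a binary tree directed towards its root. Both have $q-1$ leaves, and the leaves are matched by paths with total labels $1,\ldots,q-1$. The two roots are joined to the input and to the output by paths. This works because $\omega+\cdots+\omega^{q-1}=-1$.
\item An entry~$\pm w$ is the piece for~$\pm1$, lengthened by one arc.
\item A block $(w^pB)^L$ is the layered digraph of Lemma~\ref{lem:layers}(i). Its first and last layers are joined to the~$s$ inputs and the~$s$ outputs by disjoint paths.
\item A block $(dw)^{pL}$ is the layered digraph of~$pL$ copies of the adjacency matrix of the Cayley digraph of~$\Gamma$. The input is joined to all vertices of the first layer by a binary tree, and one vertex of the last layer is joined to the output by a path.
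\end{itemize}
Outside the layered digraphs, we subdivide every arc of these pieces into a path of length greater than~$g$. We choose the lengths so that each directed path from an input to an output has exactly~$\ell$ arcs outside the layered digraphs, or $\ell+1$ for an entry~$\pm w$. All in- and out-degrees are at most~$d$. Apart from~$spL$ vertices for each block $(w^pB)^L$ and $|\Gamma|pL$ vertices for each block $(dw)^{pL}$, the number of vertices is at most~$C'$ times the width of~$X$. The constants~$\ell$ and~$C'$ depend only on $g$, $q$ and~$|\Gamma|$.

\emph{Step 2: the remaining parameters.}
Choose~$r$ so that $\theta r\ge\max(1,\,300\,CC',\,182\,C\ell)$, and let $r_0:=\lceil\theta rs\rceil\le2\theta rs$. Let~$f$ be as in the theorem, and let~$L$ be large. Recall that $n=rspL$ and $k=CL$. Replacing~$f$ by a power, which does not change~$\mu_f$, we may assume that its degree~$N$ satisfies
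\[
  \frac n2\le(1-2\theta)n\le N\le(1-\theta)n.
\]
Then $D:=13k\ell\le\theta rL/14\le\theta N/7$, so Lemma~\ref{lem:target} provides~$P$ and~$F_1$. We have $\deg P<(1+\theta)N\le n$. For $|w|=1/\rho$, the inequality~\eqref{eq:layers} gives
\[
  \sum_{i=0}^sr_i\log^+|x_i|\ge\theta n\log^+\frac d\rho+(1-\theta)\,n\,\psi(\rho)-\frac{\theta n}{20},
\]
and this is at least the right-hand side of~\eqref{eq:target}. So~$P$ satisfies~\eqref{eq:dominated}, and Lemma~\ref{lem:factorization} provides a matrix~$M$ and its factorization.

\emph{Step 3: size and girth.}
Arrange the networks of the~$13k$ factors cyclically, identifying the outputs of each with the inputs of the next. Call~$H_0$ the resulting labelled digraph. Its in- and out-degrees are at most~$d$. Its girth is greater than~$g$, since a cycle either stays in one layered digraph or contains a whole subdivided arc. By Lemma~\ref{lem:factorization},
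\[
  Kn\le|H_0|\le(1+\theta)Kn+2r_0K|\Gamma|pL+300\,C'kK\le(1+6\theta|\Gamma|)\,Kn,
\]
and~$H_0$ has at least $(1-\theta)\,dKn$ arcs. In view of~\eqref{eq:theta}, it has at least $(d-\delta)|H_0|$ arcs, and $KN\ge(1-\eps)|H_0|$.

Let~$H$ be the covering of~$H_0$ with vertex set $V(H_0)\times\ZZ/q\ZZ$, in which an arc $u\to v$ labelled~$j$ lifts to the arcs $(u,y)\to(v,y+j)$. It inherits the bounds on the degrees, on the girth and on the number of arcs per vertex. None of its components is $d$-regular: such a component would contain a directed cycle, and every directed cycle passes through a subdivision vertex, which has in-degree~$1$. Thus Lemma~\ref{lem:completion} applies to~$H$.

\emph{Step 4: the spectrum.}
The adjacency matrix of~$H$ is similar to the direct sum, over $\omega^q=1$, of the adjacency matrices~$A_\omega$ of~$H_0$ in which an arc labelled~$j$ has weight~$\omega^j$. Let $\omega\ne1$. Removing the~$K$ inputs of the first network destroys all directed cycles of~$H_0$. So the block of $I-wA_\omega$ indexed by the other vertices has determinant~$1$, and its Schur complement is $I-w^DM$. Since $M-PI$ is nilpotent,
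\[
  \det(I-wA_\omega)=\det(I-w^DM)=(1-w^DP)^K=(FF_1)^K.
\]
The characteristic polynomial of~$A_\omega$ is therefore
\[
  z^{|H_0|-Kn}\,f(z)^K\,\bigl(z^{n-N}F_1(1/z)\bigr)^K,
\]
where the last factor is a polynomial because $\deg F_1<\theta N\le n-N$. Hence~$\chi_H$ is divisible by $f^{(q-1)K}$, whose degree is at least $(1-\eps)^2|H|$. Lemma~\ref{lem:completion} now gives the required digraph~$G$.
\end{proof}

\section{Potential theory and the limit laws}\label{sec:potential}
\subsection{Characterization of the limit laws.}
We begin with a consequence of condition~(P) for a compactly supported probability measure~$\mu$. On the domain $|z|>\sqrt d$, the function $U_\mu(z)-\log|z|$ is subharmonic and non-positive, and it extends harmonically to~$\infty$ with the value~$0$. The maximum principle gives
\begin{equation}\label{eq:outside}
  U_\mu(z)=\log|z|\qquad\text{for }|z|>\sqrt d.
\end{equation}
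It follows that~$\mu$ is supported in the disc $|z|\le\sqrt d$ and that $\int z^j\,\mu(\dd z)=0$ for every $j\ge1$. Also,~$\mu$ has no atom on the circle $|z|=\sqrt d$, since~$U_\mu$ tends to~$-\infty$ at an atom.

The result of Orloski and Sardari~\cite[Theorem~1.2]{OS} that we need reads as follows. \emph{Let $\Sigma\subset\CC$ be compact and symmetric about the real axis. Let~$\sigma$ be a probability measure on~$\Sigma$, invariant under complex conjugation, with $\int\log|Q|\,\dd\sigma\ge0$ for every non-zero $Q\in\ZZ[z]$. Then there are monic irreducible polynomials $h_n\in\ZZ[z]$ such that $\mu_{h_n}\to\sigma$ weakly and such that every neighborhood of~$\Sigma$ eventually contains all roots of~$h_n$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies~(a). The arguments showing that (a) implies~(c) are standard, and we include them for completeness. All the measures~$\mu_{G_n}$ are supported in the disc $|z|\le d$ and invariant under conjugation, and hence so is~$\mu$.

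Let~$X_n$ be the adjacency matrix of~$G_n$. For $t>0$, the convergence of star moments~\cite[Theorem~2]{DS} yields
\[
  U_{\mu_{G_n}}(z)\le\frac1{2|G_n|}\Tr\log\bigl(|X_n-z|^2+t\bigr)
  \xrightarrow[n\to\infty]{}\frac12\,\tau\Bigl(\log\bigl(|A_d-z|^2+t\bigr)\Bigr).
\]
Average this over~$z$ in a disc. The average of $\log|z-\zeta|$ is continuous in~$\zeta$, so the average of~$U_{\mu_{G_n}}$ converges to that of~$U_\mu$. Letting $n\to\infty$ and then $t\downarrow0$, we find that the average of~$U_\mu$ is at most that of~$U_\nu$. As~$U_\mu$ is subharmonic and~$U_\nu$ is continuous, shrinking the disc gives~(P).

Next, enumerate the monic irreducible integer polynomials as $P_1,P_2,\ldots$ Passing to a subsequence, we may assume that for each~$i$ the proportion of eigenvalues of~$G_n$ which are roots of~$P_i$ converges to some~$c_i$. For $I\le\infty$, consider the non-negative measure
\[
  \mu^I:=\mu-\sum_{i\le I}c_i\,\mu_{P_i}.
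\]
Let $Q\in\ZZ[z]$ be non-zero, and let~$I$ be finite and so large that no~$P_i$ with $i>I$ divides~$Q$. The product of the values of~$Q$ at the eigenvalues of~$G_n$ which are not roots of $P_1\cdots P_I$ is a non-zero integer. By the upper semicontinuity of $\log|Q|$, we get $\int\log|Q|\,\dd\mu^I\ge0$, and then the same inequality for $I=\infty$.

To obtain~(A), it remains to see that~$\mu^\infty$ has no atom. Suppose that $\mu^\infty(\{\alpha\})=c>0$, and fix an integer $m>2/c$. By the pigeonhole principle, for every large~$T$ there is a non-zero $Q\in\ZZ[z]$ of degree less than~$m$, with coefficients at most~$T$ in modulus, such that $|Q(\alpha)|=O(T^{1-m/2})$. Then $\int\log|Q|\,\dd\mu^\infty\le(1-cm/2)\log T+O(1)$. This is negative for large~$T$, a contradiction.

Finally, assume~(c). If $\mu_{\mathrm c}\ne0$, apply the theorem of Orloski and Sardari to its normalization, with~$\Sigma$ the disc $|z|\le\sqrt d$. Multiply suitable powers of the resulting polynomials and of the minimal polynomials of finitely many atoms of~$\mu$. This produces monic polynomials $f_n\in\ZZ[z]$, with all their roots in the disc $|z|\le d^{3/5}$, such that
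\[
  \mu_{f_n}\to\mu\ \text{ weakly},\qquad
  \liminf_{n\to\infty}\mu_{f_n}(\{z\})\ge\mu(\{z\})\ \text{ for every }z\in\CC.
\]
We check that, for every $\eta>0$, these polynomials eventually satisfy~\eqref{eq:hyp}. By~\eqref{eq:outside}, the difference $U_{\mu_{f_n}}(z)-\log|z|$ tends to~$0$ uniformly for $|z|\ge d^{2/3}$. For $|z|\le d^{2/3}$ and fixed $t>0$, we have
\[
  U_{\mu_{f_n}}(z)\le\int\log\max(|z-\zeta|,t)\,\mu_{f_n}(\dd\zeta)
  \xrightarrow[n\to\infty]{}\int\log\max(|z-\zeta|,t)\,\mu(\dd\zeta),
\]
and the convergence is uniform in~$z$. The limit is the mean of~$U_\mu$ on the circle of radius~$t$ around~$z$. By~(P) and the continuity of~$U_\nu$, it is at most $U_\nu(z)+\eta/2$ when~$t$ is small.

After passing to a subsequence of~$(f_n)$, Theorem~\ref{thm:realize} therefore gives connected $d$-regular digraphs~$G_n$ of girth greater than~$n$ with $\mu_{G_n}\ge(1-1/n)\,\mu_{f_n}$. Thus $\mu_{G_n}\to\mu$ weakly, and $\liminf_n\mu_{G_n}(\{z\})\ge\mu(\{z\})$ for every~$z$. The matching upper bound follows from the weak convergence, which proves~(b).
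\end{proof}

\subsection{What remains of McKay's theorem.}
Integrating the density of~$\nu$ shows that, for $0\le t\le\sqrt d$,
\[
  \nu(\{|z|\le t\})=\frac{(d-1)t^2}{d^2-t^2},\qquad
  U_\nu(t)=\frac12\log d-\frac{d-1}2\log\frac{d^2-t^2}{d^2-d}.
\]
So~$U_\nu$ is a strictly increasing function of~$|z|$. Since $(d/(d-1))^{d-1}\le d$, we have $U_\nu(0)\ge0$, and hence $U_\nu>0$ away from the origin. Note also that~\eqref{eq:smyth} holds as soon as $U_{\mu_{\mathrm c}}\ge0$ on~$\CC$, as one sees by factoring~$Q$. We write~$\omega_{z,t}$ for the uniform distribution on the disc of center~$z$ and radius~$t$. Its potential increases with~$t$, and coincides with that of~$\delta_z$ outside the disc.

\begin{proof}[Proof of Theorem~\ref{thm:consequences}]
(i) If such a sequence exists, every subsequential limit has an atom at~$\alpha$. By~(A), $\alpha$ is an algebraic integer and all its conjugates are atoms. By~\eqref{eq:outside}, they lie in the open disc of radius~$\sqrt d$.

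Conversely, let $\sigma:=\nu-c_0\,\omega_{0,1}$, with $c_0\in(0,1)$ so small that the density of~$\sigma$ is bounded away from zero on the disc $|z|\le\sqrt d$. We have $U_\sigma(z)=U_\nu(z)+c_0(1-|z|^2)/2$ for $|z|\le1$, and $U_\sigma\ge(1-c_0)U_\nu$ elsewhere. Hence $U_\sigma(z)\ge c_1\log(2+|z|)$ for some $c_1>0$. Let $\alpha_1,\ldots,\alpha_m$ be the conjugates of~$\alpha$, let $0<t<\sqrt d-\max_i|\alpha_i|$, and put
\[
  \mu:=\sigma+c_0\,\delta_0+c\sum_{i=1}^m\bigl(\delta_{\alpha_i}-\omega_{\alpha_i,t}\bigr).
\]
For small $c>0$, this is a probability measure whose non-atomic part has a non-negative potential, so it satisfies~(A). It satisfies~(P) because it arises from~$\nu$ by moving the mass of some discs to their centers. Theorem~\ref{thm:main}(b) gives the required sequence.

(ii) The potential of~$\omega_{0,\rho}$ attains its minimum $\log\rho-\frac12$ at the origin. Testing~\eqref{eq:smyth} with $Q(z)=z$ for necessity, we see that~(A) is equivalent to $\rho\ge\sqrt{\mathrm e}$. Condition~(P) forces $\rho\le\sqrt d$, by~\eqref{eq:outside}. Conversely, if $\rho\le\sqrt d$, then $\nu(\{|z|\le t\})\le t^2/d\le t^2/\rho^2$ for $t\le\rho$. So the modulus is stochastically smaller under~$\omega_{0,\rho}$ than under~$\nu$. This gives~(P), because the potential of a rotation invariant measure at~$z$ is the integral of $\log\max(|z|,|\cdot|)$.

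(iii) All the measures involved are invariant under conjugation, so we may assume that $\varphi(z)=\varphi(\bar z)$. By compactness and Theorem~\ref{thm:main}, the stated convergence holds if and only if $\int\varphi\,\dd\mu=\int\varphi\,\dd\nu$ for every limit law~$\mu$. If~$\varphi$ is harmonic in the open disc, it is a uniform limit of harmonic polynomials on the closed disc. By~\eqref{eq:outside}, both integrals then equal~$\varphi(0)$.

Conversely, take a closed disc of center~$z$ and radius~$t$ inside the domain $0<|\zeta|<\sqrt d$. For $0<t'<t$, let
\[
  \mu:=\nu+c\,\bigl(\omega_{z,t'}-\omega_{z,t}+\omega_{\bar z,t'}-\omega_{\bar z,t}\bigr).
\]
The difference $U_\mu-U_\nu$ is non-positive and of size~$O(c)$. It vanishes outside the chosen disc and its conjugate, on which~$U_\nu$ is bounded away from zero. So for small $c>0$, the measure~$\mu$ is a probability measure with $0\le U_\mu\le U_\nu$, and hence a limit law. It follows that $\int\varphi\,\dd\omega_{z,t'}=\int\varphi\,\dd\omega_{z,t}$. Letting $t'\to0$ gives the mean value property. Thus~$\varphi$ is harmonic in the punctured disc, and by continuity in the whole disc.
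\end{proof}

\begin{remark}
The multiplicities in Theorem~\ref{thm:consequences}\textup{(i)} can only come from long Jordan blocks. Indeed, $\tau(\log|A_d-\alpha|)=U_\nu(\alpha)$ is finite, so the spectral distribution of $|A_d-\alpha|$ has no atom at~$0$. By the convergence of star moments, the geometric multiplicity of~$\alpha$ is then $o(|G_n|)$ along every tree-like sequence.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC}
C.~Bordenave and D.~Chafa\"i, \emph{Around the circular law}, Probab. Surv. \textbf{9} (2012), 1--89.

\bibitem{Bos}
J.~Boschheidgen, \emph{On limit eigenvalue distributions associated to residual chains of groups}, 2024; see also \cite[Theorem~11]{Kam}.

\bibitem{BH}
M.~Boyle and D.~Handelman, \emph{The spectra of nonnegative matrices via symbolic dynamics}, Ann. of Math. (2) \textbf{133} (1991), 249--316.

\bibitem{Brown}
L.~G. Brown, \emph{Lidskii's theorem in the type II case}, Geometric methods in operator algebras (Kyoto, 1983), Pitman Res. Notes Math. Ser., vol.~123, Longman, 1986, pp.~1--35.

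\bibitem{DS}
B.~Dadoun and P.~Oliveira Santos, \emph{A combinatorial view on star moments of regular directed graphs and trees}, arXiv:2309.02225.

\bibitem{GS}
S.~Ganguly and N.~Srivastava, \emph{On non-localization of eigenvectors of high girth graphs}, arXiv:1803.08038.

\bibitem{HL}
U.~Haagerup and F.~Larsen, \emph{Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras}, J. Funct. Anal. \textbf{176} (2000), 331--367.

\bibitem{HS}
U.~Haagerup and H.~Schultz, \emph{Brown measures of unbounded operators affiliated with a finite von Neumann algebra}, Math. Scand. \textbf{100} (2007), 209--263.

\bibitem{HH}
Y.~He and J.~Huang, \emph{The oriented Kesten--McKay law for random regular digraphs}, arXiv:2609.05297.

\bibitem{HUB}
J.~Herzog, B.~Ulrich, and J.~Backelin, \emph{Linear maximal Cohen--Macaulay modules over strict complete intersections}, J. Pure Appl. Algebra \textbf{71} (1991), 187--202.

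\bibitem{Kam}
H.~Kammeyer, \emph{A counterexample to the determinant approximation conjecture}, arXiv:2609.15567.

\bibitem{KOR}
K.~H. Kim, N.~S. Ormes, and F.~W. Roush, \emph{The spectra of nonnegative integer matrices via formal power series}, J. Amer. Math. Soc. \textbf{13} (2000), 773--806.

\bibitem{McKay}
B.~D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. \textbf{40} (1981), 203--216.

\bibitem{OS}
B.~J. Orloski and N.~Talebizadeh Sardari, \emph{Limiting distributions of conjugate algebraic integers}, arXiv:2302.02872.

\bibitem{Pot}
A.~Potechin, \emph{A note on amortized branching program complexity}, 32nd Computational Complexity Conference, 2017.

\bibitem{Smith}
A.~Smith, \emph{Algebraic integers with conjugates in a prescribed distribution}, Ann. of Math. (2) \textbf{200} (2024), 71--122.

\bibitem{Toom}
A.~L. Toom, \emph{The complexity of a scheme of functional elements realizing the multiplication of integers}, Dokl. Akad. Nauk SSSR \textbf{150} (1963), 496--498.

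\bibitem{Val}
L.~G. Valiant, \emph{Completeness classes in algebra}, Proc. 11th ACM Symposium on Theory of Computing, 1979, pp.~249--261.

\end{thebibliography}

\end{document}
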